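# Multi-factor copulas with Durante generators: closed form, extremes and nonparametric inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mazo, Girard and Forbes computed in closed form the one-factor copula whose linking copulas are of Durante type. We extend their formula to any number $p$ of independent factors acting multiplicatively on the conditional distribution functions. The model exists if and only if the generators satisfy one inequality per variable. No smoothness is required, and only one-dimensional integrals occur. We determine when an extreme-value attractor exists and find all the attractors.

We then invert the formula. For generic generators satisfying a uniform nondegeneracy condition, the four-dimensional margins determine the smallest possible $p$ and, up to relabeling, all the generators on a given interval $[a,1]$ with $a>0$, however large $p$ is. Near such generators, with $p\ge2$ and at least four variables, the minimax rate of uniform estimation on $[a,1]$ is exactly $\sqrt{\log n/n}$, and it is attained from the ranks. With three variables, under the nondegeneracy condition, the rate is $n^{-1/2}$ if $p=1$, while no estimator is locally uniformly consistent if $p\ge2$.

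**Keywords:** factor copula, semilinear copula, extreme-value copula, identifiability, minimax rate.

## 1 Introduction

Latent factors describe the dependence of many variables with few ingredients. Two difficulties come with them: the copula is an integral over the factors, and its ingredients involve variables that are never observed. We first review how existing models deal with these difficulties.

The $p$-factor copulas of Krupskii and Joe [12] accept arbitrary linking copulas, but require in general a $p$-fold integral. The extensions in [1, 9, 22] are also defined by integrals over all the factors. The order of integration can be lowered when the variables fall into known groups [13], and some parametric linear factor models have closed forms [11]. Extreme-value limits are studied in [11, 14].

Products of copulas [15] and shock models [8, 16, 17, 19] often have explicit expressions, because independent sources of dependence contribute multiplicatively. We borrow this principle. These models, however, are not specified through the copulas that link each variable to each factor.

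The FDG copulas of Mazo, Girard and Forbes [20] have one factor and linking copulas in the nonparametric Durante, or lower semilinear, class [3, 4]. Theorem 1 of [20] gives their closed form for differentiable generators, and Theorem 2 gives their attractor for twice continuously differentiable ones. The bivariate case is treated without smoothness in [18]. Two of the questions left open in [20] are whether more factors can be added without losing tractability, and how the generators can be estimated nonparametrically.

The closest work on the second question either observes both arguments of a Durante copula [5] or replaces the factor by a proxy computed from many variables [6, 7].

In this paper, we extend Theorems 1 and 2 of [20] to arbitrary generators and to any number of independent, non-interacting factors, under an inequality which is necessary and sufficient. We also prove a converse. Generically, and away from the origin, four observed variables suffice to recover the generators attached to any number of factors. Finally, we find the local minimax rate of this recovery, which contains an unavoidable logarithm as soon as there are two factors.

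Section 2 constructs the copulas and their attractors. Section 3 treats identification and estimation, and Section 4 discusses the limits of the results. All proofs are in the Appendix.

## 2 A tractable class of multi-factor copulas

### 2.1 Multi-factor copulas

Let $V_1,\dots,V_p$ be independent standard uniform variables. Let $U_1,\dots,U_d$ be standard uniform and conditionally independent given $V=(V_1,\dots,V_p)$. With $H_i(u|v)=P(U_i\le u\mid V=v)$, the copula of $U$ is

$$C(u)=\int_{[0,1]^p}\prod_{i=1}^dH_i(u_i|v)\,dv.\tag{1}$$

We call the laws of the pairs $(U_i,V_k)$ the *linking copulas*. (In [12], the links to the second and later factors are conditional copulas instead.) We say that the factors *do not interact* if, for every $i$ and $u$, the function $H_i(u|\cdot)$ is almost everywhere a product of $p$ nonnegative measurable functions, the $k$-th of which depends on $v_k$ only. For $p=1$ this is no restriction.

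### 2.2 Construction and properties

A *generator* is a nondecreasing function $f:(0,1]\to(0,1]$ such that $f(1)=1$ and $A(t)=f(t)/t$ is nonincreasing. Its Durante copula is $\min(u,v)f(\max(u,v))$. The map $x\mapsto\log A(e^{-x})$ is nondecreasing and 1-Lipschitz. Hence

$$A(t)=\exp\int_t^1\frac{\pi(v)}{v}\,dv,\qquad f'=(1-\pi)A\quad\text{a.e.},\tag{2}$$

for a measurable $\pi:(0,1]\to[0,1]$, which we call the *loading*. Every such $\pi$ defines a generator, and $1\le A(t)\le1/t$.

Given $u\in(0,1]^d$, a subscript $(j)$ denotes the index of the $j$-th smallest coordinate. We set $u_{(0)}=0$ and $u_{(d+1)}=1$.

**Theorem 1.** *Let $f_{ik}$, $i\le d$, $k\le p$, be generators. A model (1) with non-interacting factors, in which $(U_i,V_k)$ has the Durante copula generated by $f_{ik}$, exists if and only if*

$$\sum_{k=1}^p\pi_{ik}\le1\quad\text{a.e.},\qquad i=1,\dots,d.\tag{3}$$

*Its law is then unique, and*

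$$C(u)=u_1\cdots u_d\prod_{k=1}^pR_k(u),\qquad R_k(u)=\sum_{m=0}^d\ \prod_{j>m}A_{(j)k}(u_{(j)})\int_{u_{(m)}}^{u_{(m+1)}}\prod_{j\le m}f'_{(j)k}(v)\,dv.\tag{4}$$

For $p=1$, condition (3) always holds, and merging the terms $m=0,1$ gives Theorem 1 of [20]. In general, the $p$-fold integral (1) is reduced to at most $pd$ one-dimensional integrals.

We write $\mathcal F_p$ for the set of arrays $f=(f_{ik})$ satisfying (3), and $C_f$ for the copula (4). Versions of the loadings are chosen so that the inequalities imposed on them hold everywhere. Superscripts denote margins; for instance, $C^{jli}$ is the law of $(U_j,U_l,U_i)$.

**Proposition 1.** *The margin $C^{ij}$ is the Durante copula with generator $t\prod_kB_k^{ij}(t)$, where*

$$B_k^{ij}(t)=1+\int_t^1\pi_{ik}\pi_{jk}A_{ik}A_{jk}\,dv.$$

### 2.3 Examples of parametric families

**Example 1** (Cuadras–Augé generators). If $f_{ik}(t)=t^{1-\theta_{ik}}$, then $\pi_{ik}\equiv\theta_{ik}$ and (3) reads $\sum_k\theta_{ik}\le1$. Every integrand in (4) is a multiple of a power of $v$.

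**Example 2** (Durante-sinus generators). If $f_{ik}(t)=\sin(\theta_{ik}t)/\sin\theta_{ik}$ with $0<\theta_{ik}\le\pi/2$, then $\pi_{ik}(t)=1-\theta_{ik}t\cot(\theta_{ik}t)$. Condition (3) reads $\sum_k(1-\theta_{ik}\cot\theta_{ik})\le1$.

**Remark 1.** For nondecreasing loadings, as in both examples, (3) is necessary even if the independent factors are allowed to interact. Indeed, the events $\{U_i=V_k>1-\epsilon\}$, $k\le p$, are almost surely disjoint and have probabilities $\int_{1-\epsilon}^1\pi_{ik}f_{ik}$. These sum to at most $\epsilon$, so $\sum_k\pi_{ik}(1-)\le1$.

### 2.4 Extreme-value attractors

The attractor of $C$ is $C_\#(u)=\lim_nC(u_1^{1/n},\dots,u_d^{1/n})^n$, provided that the limit exists for all $u$. For $I\subset\{1,\dots,d\}$, put

$$\vartheta_I(v)=\sum_{i\in I}\Big(1-\sum_k\pi_{ik}(v)\Big)+\sum_k\Big(1-\prod_{i\in I}(1-\pi_{ik}(v))\Big).$$

**Theorem 2.** *(i) For $f\in\mathcal F_p$, the copula $C_f$ has an attractor if and only if $\bar\vartheta_I=\lim_{\epsilon\downarrow0}\epsilon^{-1}\int_{1-\epsilon}^1\vartheta_I$ exists for every $I$. In that case, with $I_m=\{(1),\dots,(m)\}$,*

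$$C_\#(u)=\prod_{m=1}^du_{(m)}^{\chi_m},\qquad\chi_m=\bar\vartheta_{I_m}-\bar\vartheta_{I_{m-1}}.\tag{5}$$

*(ii) As $f$ ranges over $\mathcal F_p$, the attractors are exactly the copulas*

$$\prod_{\mathcal P}\Big(\prod_{S\in\mathcal P}\min_{i\in S}u_i\Big)^{w_{\mathcal P}},$$

*where $w$ is a probability vector on the partitions $\mathcal P$ of $\{1,\dots,d\}$ with at most $p$ blocks of size larger than one.*

If $\pi_{ik}(v)\to\lambda_{ik}$ as $v\uparrow1$, then

$$\chi_m=1-\sum_k\lambda_{(m)k}\Big(1-\prod_{j<m}(1-\lambda_{(j)k})\Big),\tag{6}$$

and the upper tail dependence coefficients are $\sum_k\lambda_{ik}\lambda_{jk}$. The case $p=1$ contains Theorem 2 of [20], whose attractors have $d$ parameters. Without smoothness, one factor already gives $2^d-d-1$ free weights.

**Remark 2.** A conditional independence representation of the attractor was also asked for in [20]. In case (6), the classical Poisson shock model [16] provides one. Given independent unit Poisson processes $N_1,\dots,N_p$, take independent $\xi_i$ with survival functions $e^{-(1-\sum_k\lambda_{ik})x}\prod_k(1-\lambda_{ik})^{N_k(x)}$. The Poisson Laplace functional gives the joint survival function $\exp(-\int_0^\infty\bar\vartheta_{\{i:x_i>y\}}dy)$, so $(e^{-\xi_i})_i$ has law (5).

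## 3 Nonparametric inference

We observe independent copies of a vector $X$ with copula $C_f$ and unknown continuous margins $F_i$, and write $U_i=F_i(X_i)$. Throughout, $d$, $p$ and $a\in(0,1)$ are fixed. The loss is

$$\Delta(\hat f,f)=\min_\sigma\max_{i,k}\sup_{a\le t\le1}|\hat f_{i\sigma(k)}(t)-f_{ik}(t)|,$$

where $\sigma$ ranges over the permutations of the factors. Neighborhoods of an array $f^0$ are

$$\mathcal N_\rho=\{f\in\mathcal F_p:\ \max_{i,k}\|\pi_{ik}-\pi^0_{ik}\|_\infty\le\rho\}.$$

They impose no smoothness on the loadings.

Let $R_k^I$ be $R_k$ with the coordinates outside $I$ set to one. For $j\notin I$, put

$$J_k^I(t)=\int_t^1\prod_{i\in I}f'_{ik}\,dv,\qquad L_k^{I,j}=\frac{J_k^{I\cup\{j\}}}{A_{jk}}-J_k^I.$$

Call $f$ *interior* if, for some $\kappa>0$, all the inequalities $\pi_{ik}\ge\kappa$ and $\sum_k\pi_{ik}\le1-\kappa$ hold on $[a/2,1]$. Call it *regular* if in addition $d\ge4$ and the following hold.

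**(A1)** For each pair $\{j,l\}\subset\{1,2,3\}$, the functions $\prod_k(B_k^{jl})^{e_k}$, $e\in\{0,1,2\}^p$, are linearly independent on $[a/2,a]$.

**(A2)** The functions $\prod_{k\in S}L_k^{123,4}$, $S\subset\{1,\dots,p\}$, are linearly independent on $[a,1]$.

**Proposition 2.** *Let $d\ge4$ and $p\ge1$. The regular arrays are open and dense among the interior arrays, for the uniform norm on loadings. An interior Cuadras–Augé array is regular for every $a$ if $1$ and the $\theta_{ik}$, $i\le4$, are linearly independent over $\mathbb Q$.*

Formula (4) is inverted in two steps. The first one separates the factors, up to affine maps.

**Lemma 1.** *Let $f^0$ be regular. There exist $\rho,\epsilon_0,K>0$ with the following property. Suppose that $f\in\mathcal N_\rho$, $\tilde f\in\mathcal F_p$ and $\|C_{\tilde f}^{1234}-C_f^{1234}\|_\infty\le\epsilon\le\epsilon_0$. Then, after relabeling the factors of $\tilde f$,*

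$$\sup_{[a/2,a]^3}|\tilde R_k^{123}-\alpha_kR_k^{123}-\beta_k|\le K\epsilon,\qquad k=1,\dots,p,$$

*for some constants with $1/K\le|\alpha_k|\le K$ and $|\beta_k|\le K$.*

The second step removes the affine maps. Let $i,j,l,m$ be distinct indices. Let $b_k=\alpha'_kB_k^{jl}+\beta'_k$ with $\alpha_k'\ne0$, and suppose that the products $b_S=\prod_{k\in S}b_k$ are linearly independent in $L^2[a/2,a]$. Let $(\psi_S)$ be the dual basis in their span. Fix $k$, put $S_0=\{1,\dots,p\}$ and $S_1=S_0\setminus\{k\}$, and define, for $e=0,1$,

$$W_e=\int_{a/2}^a\psi_{S_e}(s)\,s^{-2}\,\mathbf 1\{U_j\vee U_l\le s\}\,ds,\qquad G_e(t,w)=\mathbb E[W_e\mathbf 1\{U_i\le t,\,U_m\le w\}],$$

$$Y(t,w)=\frac{G_1(t,w)}{G_0(t,w)}-\frac{G_1(t,1)}{G_0(t,1)}.$$

Thus $Y$ is computed from $b_1,\dots,b_p$ and $C^{jlim}$ alone.

**Lemma 2.** *In this setting, for $f\in\mathcal F_p$ and $a\le t\le w\le1$,*

$$G_0(t,w)=tw\prod_{h=1}^p\frac{A_{ih}(t)A_{mh}(w)}{\alpha'_h},\qquad Y(t,w)=\alpha_k'\,\frac{L_k^{jli,m}(w)}{A_{ik}(t)}.\tag{7}$$

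*If $f$ is interior, then $|L_k^{jli,m}(w)|\ge\kappa^4(1-w)$, and hence*

$$f_{ik}(t)=t\lim_{w\uparrow1}\frac{Y(w,w)}{Y(t,w)},\qquad a\le t<1.\tag{8}$$

When $d\ge4$, we attach to each $i$ a pair $\{j,l\}\subset\{1,2,3\}\setminus\{i\}$ and an index $m\in\{1,2,3,4\}\setminus\{i,j,l\}$. Let $x(s)\in[a/2,a]^3$ have coordinates $j,l$ equal to $s$ and the remaining one equal to $a$. By (13) in the Appendix, $R_k^{123}(x(s))$ is an affine function of $B_k^{jl}(s)$ with slope in $[1,1/a]$. This connects the two lemmas.

**Theorem 3.** *(i) Let $p=1$, $d\ge3$, and let $f$ be interior. For distinct $i,j,l$, $s=a/2$ and $t\in[a,1]$,*

$$f_{i1}(t)=\frac{s^{-2}C^{jli}(s,s,t)-a^{-2}C^{jli}(a,a,t)}{s^{-2}C^{jl}(s,s)-a^{-2}C^{jl}(a,a)}.\tag{9}$$

*(ii) Let $d\ge4$ and let $f\in\mathcal F_p$ be regular. If $\tilde f\in\mathcal F_{p'}$ with $p'\le p$ gives the same four-dimensional margins, then $p'=p$ and $\Delta(\tilde f,f)=0$.*

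In particular, already in dimension four, each additional factor strictly enlarges the class.

For $p=1$, we estimate $f$ by inserting the empirical copula into (9). For $p\ge2$, take a sample of size $2n$, which does not affect rates, and put $r_n=\sqrt{\log n/n}$. The estimator is built as follows.

1. From the first half, compute the empirical margins $\hat F_i$ and the empirical copula $C_n$. Choose $\tilde f\in\mathcal F_p$ minimizing $\|C_{\tilde f}-C_n\|_\infty$ up to $1/n$. For measurability, choose it in a fixed countable family whose copulas are dense in the class.

2. In the definition of $Y$, replace $b_k$ by $\tilde R_k^{123}(x(\cdot))$, replace $U$ by $\hat U=(\hat F_i(X_i))_i$, and replace $\mathbb E$ by the average $\mathbb P_n$ over the second half. Call the results $\hat W_e$ and $\hat Y$.

3. Put $\eta_q=(1-a)2^{-q}$ and $t_q=1-\eta_q$. Let $N$ be the first index with $\eta_N\le r_n$, and let $[t]_q$ be the point of $[t_q,t_{q+1}]$ nearest to $t$. For $t\ge a+r_n$, set

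$$\hat f_{ik}(t)=t\prod_{q=0}^{N-1}\left|\frac{\hat Y(t_{q+1},t_{q+2})}{\hat Y([t]_q,t_{q+2})}\right|.\tag{10}$$

On $[a,a+r_n]$, use the value at $a+r_n$. If a quantity is undefined, set $\hat f_{ik}(t)=t$. The estimator depends only on $a$, $p$ and the ranks.

**Theorem 4.** *Let $f^0\in\mathcal F_p$ be interior and let $\rho>0$ be small enough. For a sequence $v_n$, consider the bounds*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{f\in\mathcal N_\rho}P_f\big(\Delta(\hat f,f)>Mv_n\big)=0,\tag{U}$$

$$\liminf_{n\to\infty}\ \inf_{\check f}\ \sup_{f\in\mathcal N_\rho}P_f\big(\Delta(\check f,f)\ge cv_n\big)\ge\tfrac14\quad\text{for some }c>0.\tag{L}$$

*Here $\hat f$ is the estimator above, and $\check f$ ranges over all estimators, even those that know the margins.*

*(i) If $p=1$ and $d\ge3$, then (U) and (L) hold with $v_n=n^{-1/2}$.*

*(ii) If $p\ge2$, $d\ge4$ and $f^0$ is regular, then (U) and (L) hold with $v_n=\sqrt{\log n/n}$.*

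*(iii) If $p\ge2$ and $d=3$, then (L) holds with $v_n=1$.*

## 4 Discussion

FDG copulas keep a closed form, Durante bivariate margins and explicit attractors when non-interacting factors are added. In the setting of Theorem 4, uniform estimation of several factors requires four variables, and four are enough whatever the number of factors.

The results have limits. Condition (3) implies $\prod_kA_{ik}(t)\le1/t$, so a variable can be lower tail dependent with at most one factor. No closed form is claimed for the conditional construction of [12]. The rates concern intervals bounded away from zero, and their constants depend on $a$, $d$, $p$ and $f^0$. The first step of the estimator (10) is a global minimization, whose numerical treatment we have not studied.

It remains to find how much smoothness removes the logarithm, and how much makes three variables sufficient for several factors.

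## A Appendix

Below, $K$ denotes a constant that may change from line to line.

**Proof of Theorem 1.** By (2), the conditional distribution function of a Durante copula is $u\,h(u|v)$, where

$$h(u|v)=A(u\vee v)(1-\pi(v))^{\mathbf 1\{u<v\}}=\begin{cases}A(u),&v\le u,\\ f'(v),&v>u.\end{cases}$$

Note that $\int_0^1h(u|v)\,dv=1$.

Suppose that the model exists. Fix $i$ and $u>0$. Since $H_i(u|\cdot)$ integrates to $u$, it can be written as $u\prod_k\phi_k(v_k)$ with $\int\phi_k=1$. Integrating out all the factors but the $k$-th gives $\phi_k=h_{ik}(u|\cdot)$ a.e. Hence

$$H_i(u|v)=u\prod_kh_{ik}(u|v_k),\tag{11}$$

which proves uniqueness. For $u<u'$, the inequality $H_i(u|V)\le H_i(u'|V)$ on the event $\{\max_kV_k<u\}$ shows that $u\prod_kA_{ik}(u)$ is nondecreasing. Its logarithmic derivative is $(1-\sum_k\pi_{ik}(u))/u$, so (3) holds.

Conversely, assume (3) and define $H_i$ by (11). The locally Lipschitz function $u\prod_kA_{ik}(u\vee v_k)$ has logarithmic derivative $(1-\sum_{k:v_k<u}\pi_{ik}(u))/u\ge0$. The other factors in (11) are nonnegative, nondecreasing and right-continuous in $u$. Also $H_i(0+|v)=0$ and $H_i(1|v)=1$. So $H_i(\cdot|v)$ is a distribution function. Integrating out factors gives the required linking copulas and uniform margins.

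Inserting (11) into (1) gives the product in (4), with

$$R_k(u)=\int_0^1\prod_ih_{ik}(u_i|v)\,dv.\tag{12}$$

Cutting this integral at the $u_{(m)}$ completes the proof. ∎

We record a consequence of (12). For $j\notin I$ and $x\in(0,t]^I$, cutting the integral at $t$ gives

$$R_k^{I\cup\{j\}}(x,t)=A_{jk}(t)\big[R_k^I(x)-J_k^I(t)\big]+J_k^{I\cup\{j\}}(t)=A_{jk}(t)\big[R_k^I(x)+L_k^{I,j}(t)\big].\tag{13}$$

**Proof of Proposition 1.** We have $R_k^{\{i\}}=1$ and $J_k^{\{i\}}=1-f_{ik}$. For $s\le t$, (13) therefore gives $R_k^{ij}(s,t)=tA_{ik}(t)A_{jk}(t)+J_k^{ij}(t)$. This equals one at $t=1$, and by (2) its derivative is $-\pi_{ik}\pi_{jk}A_{ik}A_{jk}$. Hence $R_k^{ij}(s,t)=B_k^{ij}(t)$ and $C^{ij}(s,t)=st\prod_kB_k^{ij}(t)$. Each $B_k^{ij}$ is nonincreasing, and $t\prod_kB_k^{ij}(t)$ is nondecreasing because $C^{ij}$ is. ∎

**Proof of Theorem 2.** (i) Let $u\in[1-\epsilon,1]^d$ and $I(v)=\{i:u_i<v\}$. The product $\prod_iA_{ik}(u_i\vee v)$ is $1+O(\epsilon)$ for all $v$. For $v\le1-\epsilon$, it equals $1+\sum_i\int_{u_i}^1\pi_{ik}+O(\epsilon^2)$. By (12),

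$$R_k(u)=1+\int_0^1\Big[\sum_{i\in I(v)}\pi_{ik}(v)-1+\prod_{i\in I(v)}(1-\pi_{ik}(v))\Big]dv+O(\epsilon^2).$$

Since $-\sum_i\log u_i=\int_0^1|I(v)|\,dv+O(\epsilon^2)$, we obtain

$$-\log C(u)=\sum_{m=1}^d\int_{u_{(m)}}^{u_{(m+1)}}\vartheta_{I_m}(v)\,dv+O(\epsilon^2).$$

If the limits $\bar\vartheta_I$ exist, then $n\log C(u^{1/n})\to\sum_m\bar\vartheta_{I_m}\log(u_{(m)}/u_{(m+1)})$, which is (5).

Conversely, suppose that the attractor exists. Take $u_i=e^{-1}$ on $I$ and $u_i=1$ elsewhere. Then $\epsilon^{-1}\int_{1-\epsilon}^1\vartheta_I$ converges along $\epsilon_n=1-e^{-1/n}$. As $\vartheta_I$ is bounded and $\epsilon_{n+1}/\epsilon_n\to1$, it converges as $\epsilon\downarrow0$.

(ii) Independently for each $i$, put $i$ into box $k$ with probability $\pi_{ik}(v)$, and leave it as a singleton with the remaining probability. Then $\vartheta_I(v)$ is the expected number of blocks meeting $I$. Hence $(\bar\vartheta_I)_I$ lies in the convex hull of the vectors $(\#\{S\in\mathcal P:S\cap I\ne\emptyset\})_I$, with $\mathcal P$ as in the statement. For such a vector, (5) equals $\prod_{S\in\mathcal P}\min_Su_i$. Since $\log C_\#$ is linear in $\bar\vartheta$, every attractor has the stated form.

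Conversely, given $w$, cut each interval $(1-1/m,1-1/(m+1)]$ into pieces with relative lengths $w_{\mathcal P}$. On each piece, use the $\{0,1\}$-valued loadings that produce $\mathcal P$. The $m$-th interval has length $O(m^{-2})$, so the limits in (i) exist and have the required values. ∎

**Proof of Proposition 2.** Power functions with rationally independent exponents are algebraically independent on any interval. In the Cuadras–Augé case, $B_k^{jl}$ is a nonconstant affine function of $t^{1-\theta_{jk}-\theta_{lk}}$, which gives (A1). Direct integration gives

$$L_k^{123,4}(t)=c_kt^{\theta_{4k}}+c_k't^{1-\theta_{1k}-\theta_{2k}-\theta_{3k}}+c_k'',\qquad c_k=\frac{\prod_{i\le4}(1-\theta_{ik})}{1-\sum_{i\le4}\theta_{ik}}\ne0.$$

The $2p$ exponents are rationally independent, which gives (A2).

Conditions (A1) and (A2) say that four Gram determinants are nonzero. These are continuous in the loadings, which proves openness. For density, join an interior $\pi$ to a regular constant array $\theta$ by the interior arrays $(1-z)\pi+z\theta$, $z\in[0,1]$. By (2), the determinants are entire functions of $z$. They are nonzero at $z=1$, hence for all small $z>0$. ∎

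**Proof of Lemma 1.** Probing one group of variables with another through an invertible matrix is a standard device for latent structures; see [2]. Here we combine it with the product form (4).

Let $Q=[a/2,a]^3$ and $z_k=R_k^{123}$. For $S\subset\{1,\dots,p\}$, put

$$z_S=\prod_{k\in S}z_k,\qquad y_S=\prod_kA_{4k}\prod_{k\notin S}L_k^{123,4}.$$

By (13),

$$\frac{C^{1234}(x,t)}{x_1x_2x_3t}=\sum_Sz_S(x)y_S(t),\qquad x\in Q,\ t\in[a,1].$$

The same holds for $\tilde f$, and all these functions are bounded in terms of $a$ and $p$.

Write $\|P\|$ for the Euclidean norm of the coefficients of a polynomial $P$. Since $z_k(s,s,a)$ is affine in $B_k^{12}(s)$ with nonzero slope, (A1) implies

$$\|P\|\le K\sup_Q|P(z_1,\dots,z_p)|\tag{14}$$

for all $P$ of degree at most two in each variable. By (14) and (A2), we can choose $2^p$ points $x$ and $2^p$ points $t$ such that the matrices $\mathbf Z=(z_S(x))_{x,S}$ and $\mathbf Y=(y_S(t))_{t,S}$ are invertible at $f^0$. By continuity, (14) and the bounds on the inverses are uniform over $\mathcal N_\rho$ for small $\rho$.

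We have $\tilde{\mathbf Z}\tilde{\mathbf Y}^T=\mathbf Z\mathbf Y^T+O(\epsilon)$. Taking determinants shows that $\tilde{\mathbf Y}^{-1}$ exists and is bounded when $\epsilon_0$ is small. For every $x\in Q$,

$$\tilde{\mathbf Y}\,(\tilde z_S(x))_S=\mathbf Y\,(z_S(x))_S+O(\epsilon).$$

Hence $\tilde z_S=P_S(z)+O(\epsilon)$ on $Q$, where each polynomial $P_S$ has degree at most one in each variable. The coefficient matrix $\tilde{\mathbf Y}^{-1}\mathbf Y$ of these polynomials is bounded and has a bounded inverse.

Write $P_k=P_{\{k\}}$. The identities $\tilde z_\emptyset=1$ and $\tilde z_h\tilde z_k=\tilde z_{\{h,k\}}$, together with (14), give

$$\|P_\emptyset-1\|\le K\epsilon,\qquad\|P_hP_k-P_{\{h,k\}}\|\le K\epsilon\quad(h\ne k).$$

The coefficient of $z_r^2$ in the last polynomial is $\partial_rP_h\,\partial_rP_k$. For polynomials of bounded degree, compactness of the unit sphere gives $\|P\|\|P'\|\le K\|PP'\|$. Therefore

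$$\|\partial_rP_h\|\,\|\partial_rP_k\|\le K\epsilon\qquad(h\ne k,\ r\le p).\tag{15}$$

The bounded inverse gives $\|P_k-P_k(0)P_\emptyset\|\ge1/K$. Thus, for small $\epsilon_0$, there is an index $\sigma(k)$ with $\|\partial_{\sigma(k)}P_k\|\ge1/K$. By (15), $\|\partial_{\sigma(k)}P_h\|\le K\epsilon$ for all $h\ne k$. For small $\epsilon_0$, the map $\sigma$ is therefore injective, and hence a permutation. After relabeling, $P_k=\alpha_kz_k+\beta_k+O(\epsilon)$, with $\alpha_k,\beta_k$ bounded and $|\alpha_k|\ge1/K$. ∎

**Proof of Lemma 2.** For $a/2\le s\le a\le t\le w$, two applications of (13) give

$$s^{-2}C^{jlim}(s,s,t,w)=tw\prod_{h=1}^p\frac{A_{ih}(t)A_{mh}(w)}{\alpha_h'}\,\big[b_h(s)+Z_h(t,w)\big],$$

where

$$Z_h(t,w)=\alpha'_h\Big(L_h^{jl,i}(t)+\frac{L_h^{jli,m}(w)}{A_{ih}(t)}\Big)-\beta_h'.$$

Integration against $\psi_S$ extracts the coefficient of $b_S$. This gives the formula for $G_0$ and the identity $G_1=G_0Z_k$. Since $L_k^{jli,m}(1)=0$, (7) follows.

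If $f$ is interior, every $f'$ is at least $\kappa$ on $[a,1]$, and $f'_{mk}(v)\le(1-\kappa)A_{mk}(w)$ for $v\ge w$. Hence

$$-L_k^{jli,m}(w)=\int_w^1\Big(1-\frac{f'_{mk}(v)}{A_{mk}(w)}\Big)f'_{jk}f'_{lk}f'_{ik}\,dv\ge\kappa^4(1-w).$$

Finally, $Y(w,w)/Y(t,w)=A_{ik}(t)/A_{ik}(w)$ for $t\le w<1$, and $A_{ik}(w)\to1$. ∎

**Proof of Theorem 3.** (i) By (13), $s^{-2}C^{jli}(s,s,t)=f_{i1}(t)[B_1^{jl}(s)+L_1^{jl,i}(t)]$ for all $s\le t$. Subtract the values at $a/2$ and $a$. The denominator in (9) is $B_1^{jl}(a/2)-B_1^{jl}(a)\ge\kappa^2a/2$.

(ii) Add factors with zero loadings, so that $\tilde f\in\mathcal F_p$, and apply Lemma 1 with $\epsilon=0$. No $\tilde R_k^{123}$ is constant, whereas an added factor has $\tilde R_k\equiv1$. Hence $p'=p$.

Relabel as in Lemma 1 and fix $i$. The function $b_k=\tilde R_k^{123}(x(\cdot))$ is affine, with nonzero slope, both in $B_k^{jl}$ and in $\tilde B_k^{jl}$. The $b_S$ are independent by (A1). So (7) applies to both arrays with the same function $Y$, which is nonzero for $w<1$ because $f$ is interior. The limit in (8) therefore equals both $f_{ik}(t)$ and $\tilde f_{ik}(t)$. ∎

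**Proof of Theorem 4, upper bounds.** The uniform distance between a distribution function on $\mathbb R^d$ and its empirical version exceeds $x/\sqrt n$ with probability at most $c_1e^{-c_2x^2}$, where $c_1,c_2>0$ depend only on $d$ [10]. Since copulas are Lipschitz, $\|C_n-C\|_\infty=O_P(n^{-1/2})$ uniformly in $C$. The denominator in (9) is bounded below on $\mathcal N_\rho$, so (U) holds in case (i).

In case (ii), we use the following inequality, valid for any square-integrable $\Gamma$ and any real variable $\xi$:

$$\mathbb E\sup_t\big|(\mathbb P_n-\mathbb E)[\Gamma\mathbf 1\{\xi\le t\}]\big|^2\le16\,\mathbb E\Gamma^2/n.\tag{16}$$

To obtain it, symmetrize, order the sample according to $\xi$, and apply Doob's inequality conditionally on the sample. It holds equally with $\{\xi>t\}$.

*Conditioning on the first half.* Let $\epsilon=\Lambda n^{-1/2}$. Consider the event

$$\|C_{\tilde f}-C_f\|_\infty\le\epsilon,\qquad\max_i\|\hat F_i-F_i\|_\infty\le\epsilon.$$

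Its probability is close to one for large $\Lambda$, uniformly in $f$. We condition on a first half in this event and take $n$ large, so that $\epsilon/r_n$ is small. All the bounds below are uniform over such first halves and over $f\in\mathcal N_\rho$, with constants that may depend on $\Lambda$.

Relabel the factors once, as in Lemma 1, and fix $i$ and $k$. Define $W=(W_0,W_1)$ and $Y$ from the functions $b_h=\alpha_hR_h^{123}(x(\cdot))+\beta_h$. By (A1) and the bounds on $\alpha_h,\beta_h$, the Gram matrix of the $b_S$ has a bounded inverse. The estimated dual basis is therefore uniformly within $K\epsilon$ of $(\psi_S)$. Each coordinate of $\hat U-U$ is at most $\epsilon$ in absolute value, so

$$|W|\le K,\qquad|\hat W-W|\le K\epsilon.$$

Moreover, $\{\hat U_i\le t\}=\{U_i\le\tau_i(t)\}$ almost surely, where $\tau_i(t)=P(\hat U_i\le t)$ satisfies $|\tau_i(t)-t|\le\epsilon$ and $\tau_i(1)=1$. The same holds for the index $m$.

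*Moments.* For $q<N$, put

$$\mathcal E_q=\{t_q<\hat U_i\le t_{q+1}\},\qquad D_q=\big(W,\ \eta_q^{-1}W\mathbf 1\{\hat U_m>t_{q+2}\}\big)\in\mathbb R^4,$$

and define $\hat D_q$ in the same way from $\hat W$. By Proposition 1, $P(s<U_i\le s',\,U_m>w)\le(s'-s)(1-w)$ for $s\le s'\le w$. Hence $P(\mathcal E_q)\le K\eta_q$ and $P(\mathcal E_q,\hat U_m>t_{q+2})\le K\eta_q^2$. It follows that

$$\begin{gathered}\mathbb E|\hat D_q|^2\le K/\eta_q,\qquad\mathbb E|\hat D_q-D_q|\le K\epsilon,\\ \mathbb E[|\hat D_q|^2\mathbf 1_{\mathcal E_q}]\le K,\qquad\mathbb E[|D_q|\mathbf 1_{\mathcal E_q}]\le K\eta_q,\qquad\mathbb E[|\hat D_q-D_q|\mathbf 1_{\mathcal E_q}]\le K\epsilon\eta_q.\end{gathered}\tag{17}$$

Let

$$\zeta_q(t)=\mathbb E[D_q\mathbf 1\{\hat U_i\le t\}],\qquad\hat\zeta_q(t)=\mathbb P_n[\hat D_q\mathbf 1\{\hat U_i\le t\}],\qquad e_q=\sup_t|\hat\zeta_q(t)-\zeta_q(t)|.$$

By (16) and (17), $\mathbb Ee_q^2\le K/(n\eta_q)$. Since $\eta_N\ge r_n/2$, summing geometric series gives

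$$\sum_{q<N}(e_q^2+\eta_qe_q)=O_P(n^{-1/2}).\tag{18}$$

*Linearization.* Define

$$\Phi_q(x_0,x_1,y_0,y_1)=\log\left|\frac{x_1y_0-x_0y_1}{x_0(x_0-\eta_qy_0)}\right|.$$

Let $t\in[t_q,t_{q+1}]$ with $t\ge a+r_n$, and put $w_q=\tau_m(t_{q+2})$. Then $a\le\tau_i(t)\le w_q$, and $1-w_q$ is of exact order $\eta_q$. By the definitions,

$$\Phi_q(\hat\zeta_q(t))=\log\frac{|\hat Y(t,t_{q+2})|}{\eta_q},\qquad\Phi_q(\zeta_q(t))=\log\frac{|Y(\tau_i(t),w_q)|}{\eta_q}.$$

The vector $\zeta_q(t)$ is bounded. By Lemma 2, the quantities $|x_0|$, $|x_0-\eta_qy_0|$ and $|x_1y_0-x_0y_1|$ are at least $1/K$ at this point. So the first two derivatives of $\Phi_q$ are bounded on a ball of fixed radius around it.

Put $g_q=\nabla\Phi_q(\zeta_q(t_{q+1}))$. By (17), $|\zeta_q(t)-\zeta_q(t_{q+1})|\le K\eta_q$. The gradient is a rational function whose denominators are bounded away from zero at both points, so $|\nabla\Phi_q(\zeta_q(t))-g_q|\le K\eta_q$. By (18), $\max_qe_q\to0$ in probability. With probability tending to one, Taylor's formula thus gives, for all these $q$ and $t$,

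$$\Phi_q(\hat\zeta_q(t))-\Phi_q(\zeta_q(t))=g_q\cdot(\hat\zeta_q(t)-\zeta_q(t))+O(e_q^2+\eta_qe_q).\tag{19}$$

*Summation.* Now let $t\in[a+r_n,1]$. By (7), the population version of (10) telescopes:

$$\sum_{q<N}\big[\Phi_q(\zeta_q(t_{q+1}))-\Phi_q(\zeta_q([t]_q))\big]=\log\frac{A_{ik}(\tau_i(t\wedge t_N))}{A_{ik}(\tau_i(t_N))}=\log A_{ik}(t)+O(r_n).$$

The last step uses the fact that $\log A_{ik}$ is $1/a$-Lipschitz on $[a,1]$. Apply (19) at $t_{q+1}$ and at $[t]_q$, and use (18) and the last bound in (17). Uniformly in $t$,

$$\log\frac{\hat f_{ik}(t)}{f_{ik}(t)}=(\mathbb P_n-\mathbb E)[\Gamma\mathbf 1\{\hat U_i>t\}]+O_P(r_n),\qquad\Gamma=\sum_{q<N}g_q\cdot\hat D_q\,\mathbf 1_{\mathcal E_q}.$$

The events $\mathcal E_q$ are disjoint, so $\mathbb E\Gamma^2\le KN\le K\log n$. By (16), the right side is $O_P(r_n)$ uniformly in $t$. The constant extension to $[a,a+r_n]$ adds an error $O(r_n)$. ∎

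**A shock model.** The lower bounds use an auxiliary model. For $k\le p$, let $\nu_k(v)$ be a probability on the subsets of $\{1,\dots,d\}$, measurable in $v\in(0,1]$. Put

$$\pi_{ik}=\nu_k\{S:i\in S\},\qquad\mu_k^I=\nu_k\{S:S\cap I=\emptyset\}.$$

Assume (3), and define $A_{ik}$ and $f_{ik}$ by (2). For a function $\phi$ of $v$, write $\phi[x]=\phi(e^{-x})$.

Draw independent standard exponential times $T_1,\dots,T_p$. Given these, draw independently sets $S_k\sim\nu_k[T_k]$ and times $E_i$ with hazard rates

$$\lambda_i(x)=1-\sum_{k:T_k>x}\pi_{ik}[x].$$

Set $\xi_i=E_i\wedge\min\{T_k:i\in S_k\}$ and $U_i=e^{-\xi_i}$. Conditioning on the $T_k$ shows that $U$ has distribution function

$$C_\nu(u)=u_1\cdots u_d\prod_kR_k(u),\qquad R_k(u)=\int_0^1\mu_k^{\{i:u_i<v\}}(v)\prod_iA_{ik}(u_i\vee v)\,dv.\tag{20}$$

In particular, each $\xi_i$ is standard exponential. Let $\mathrm{Ber}(\pi_{\cdot k})$ be the law of a set containing each $i$ independently with probability $\pi_{ik}$. If $\nu_k=\mathrm{Ber}(\pi_{\cdot k})$ for all $k$, then $C_\nu=C_f$ by (12).

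Let $\nu^0$ correspond to $f^0$ in this way. All its atoms are at least $\kappa^d$ on $[a,1]$. Fix $t^*\in[a,1)$ and put $\omega(\nu)=\max_kf_{1k}(t^*)$. The next lemma imitates a general $\nu$ by randomly oscillating loadings, a technique in the spirit of [21].

**Lemma 3.** *Let $f^0$ be interior and $0<\rho\le\kappa/p$. There exists $\delta_0>0$ with the following property. If $\nu=\nu^0$ outside $[a,1]$ and all atoms of $\nu-\nu^0$ are at most $\delta_0$ in absolute value, then, for every $n$ and every estimator,*

$$\sup_{f\in\mathcal N_\rho}P_f\Big(\Delta(\check f,f)\ge\tfrac13|\omega(\nu)-\omega(\nu^0)|\Big)\ge\tfrac12\Big(1-\mathrm{TV}\big(C_\nu^{\otimes n},C_{\nu^0}^{\otimes n}\big)\Big).$$

*Proof.* For $v\in[a,1]$, consider the $2^d$ laws $\mathrm{Ber}(\pi^0_{\cdot k}(v)+\rho\mathbf s)$, $\mathbf s\in\{-1,1\}^d$. They form a basis of the signed measures on subsets, being a tensor product of two-element bases with determinant $\pm2\rho$. Their average is $\nu_k^0(v)$. For $\delta_0$ small in terms of $\rho$ and $d$, the law $\nu_k(v)$ is therefore a mixture of them. So there is a measurable $\mathbf s_k(v,y)$, equal to zero for $v<a$, such that

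$$\int_0^1\mathrm{Ber}\big(\pi^0_{\cdot k}(v)+\rho\,\mathbf s_k(v,y)\big)\,dy=\nu_k(v).$$

Take independent uniform variables $y_{k,r}$ and, for $h>0$, define

$$\pi^h_{\cdot k}[x]=\pi^0_{\cdot k}[x]+\rho\,\mathbf s_k(e^{-x},y_{k,\lfloor x/h\rfloor}).$$

These loadings define a random array $f^h\in\mathcal N_\rho$, and their means are the loadings of $\nu$. Each integral $\int_0^x\pi^h_{ik}[z]\,dz$ has variance $O(h)$. In particular, $\max_kf^h_{1k}(t^*)\to\omega(\nu)$ in probability as $h\to0$.

Given $f^h$, the density of $n$ copies of $(T,S,E)$ is a product of terms in $[0,1]$ of three kinds:

$$e^{-T_k}\,\mathrm{Ber}(\pi^h_{\cdot k}[T_k])(S_k),\qquad\lambda_i^h(E_i),\qquad\exp\Big(-\int_0^{E_i}\lambda_i^h\Big).$$

Fix a point at which all the times are distinct. For small $h$, they lie in different cells of the grid. The terms of the first two kinds are then independent, and their means are their values under $\nu$. The terms of the third kind converge in probability to their values under $\nu$. Thus the density averaged over $f^h$ converges almost everywhere to the density under $\nu$. By Scheffé's lemma, the averaged law of the sample converges to $C_\nu^{\otimes n}$ in total variation.

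We may assume that $D=|\omega(\nu)-\omega(\nu^0)|>0$. Test $f^0$ against this mixture by choosing whichever of $\omega(\nu^0)$ and $\omega(\nu)$ is nearer to $\max_k\check f_{1k}(t^*)$. Outside an event of probability $o(1)$ as $h\to0$, an error implies $\Delta(\check f,f)\ge D/3$. The two error probabilities sum to at least one minus the total variation distance. Letting $h\to0$ proves the lemma. ∎

**Proof of Theorem 4, lower bounds.** Number the factors so that $f^0_{11}(t^*)=\omega(\nu^0)$. We use two consequences of $\log y\le y-1$. The Kullback–Leibler divergence between laws $\nu,\nu^0$ on a finite set is at most $\sum_S(\nu(S)-\nu^0(S))^2/\nu^0(S)$. Between laws with hazard rates $\lambda,\lambda^0$, it is at most $\int(\lambda-\lambda^0)^2/\lambda^0$, the integral being over $\{\lambda\ne\lambda^0\}$. Wherever we perturb, these denominators are at least $\kappa^d$.

*(i)* Take $t^*=a$. Add $cn^{-1/2}$ to $\pi^0_{11}$ on $[a,1]$, and let $\nu$ be the corresponding product law. The divergence for one copy of $(T,S,E)$ is at most $Kc^2/n$, while $\omega$ increases by at least $cn^{-1/2}a\log(1/a)$. For small $c$, Pinsker's inequality and Lemma 3 give (L).

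*(ii)* Take $t^*=a$ and

$$\delta(x)=\frac{c}{x\sqrt{n\log n}}\,\mathbf 1\{n^{-1/2}\le x\le\log(1/a)\}.$$

Then

$$\sup\delta\to0,\qquad\int\delta(x)\,dx\sim\frac{c\,r_n}{2},\qquad\int x\,\delta(x)^2dx\sim\frac{c^2}{2n}.$$

Let $\mathsf m$ be the unit mass at $\{1,\dots,d\}$ minus the unit mass at $\{2,\dots,d\}$. Set

$$\nu_1[x]=\nu_1^0[x]+\delta(x)\mathsf m,\qquad\nu_2[x]=\nu_2^0[x]-\delta(x)\mathsf m,$$

and leave the other factors unchanged. Only the loadings $\pi_{11}$ and $\pi_{12}$ change, by $\delta$ and $-\delta$ respectively. In particular, $\omega(\nu)-\omega(\nu^0)\ge a\int\delta$.

Let $T_*=\min_kT_k$, attained at $k_*$. Put $S_*=S_{k_*}$ and $\mathcal G=\{S_*\supset\{2,\dots,d\}\}$. Consider

$$\Xi=\big(T_*,\ S_*,\ (E_i\wedge T_*)_{i\le d},\ k_*\mathbf 1_{\mathcal G^c}\big).$$

This variable has the same law under $\nu$ and $\nu^0$. Indeed, the hazard rates before $T_*$ involve only the sums $\sum_k\pi_{ik}$, which are unchanged. Also, $P(k_*=k,S_*=S\mid T_*)=\nu_k[T_*](S)/p$. This is unchanged if $S\not\supset\{2,\dots,d\}$, and its sum over $k$ is unchanged for every $S$.

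Given $\Xi$ and $k_*$, the times $T_k-T_*$, $k\ne k_*$, are independent and standard exponential.

On $\mathcal G$, the variable $\Xi$ determines $\xi_2,\dots,\xi_d$. It either determines $\xi_1$ as well, or shows that $\xi_1>T_*$. In the latter case, whatever $k_*$ is, $\xi_1-T_*$ is produced by a time-shifted shock model with $p-1$ factors, so it is standard exponential. Hence, on $\mathcal G$, the conditional law of $U$ given $\Xi$ is the same under $\nu$ and $\nu^0$.

On $\mathcal G^c$, the index $k_*$ is known, and we compare the conditional laws of the whole of $(T,S,E)$. The remaining times $T_k$ have the same law. Each remaining set $S_k$ contributes at most $K\delta(T_k)^2$ to the divergence, and the conditional density of $T_k$ is at most $\mathbf 1\{x>T_*\}$. The time $E_1$ contributes at most $K\int_{T_*}^\infty\delta^2$, and the other $E_i$ contribute nothing.

The chain rule and the data processing inequality now give

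$$\mathrm{KL}(C_\nu\,\|\,C_{\nu^0})\le K\,\mathbb E\int_{T_*}^\infty\delta(x)^2dx\le Kp\int x\,\delta(x)^2dx\le\frac{Kc^2}{n}.$$

For small $c$, Pinsker's inequality and Lemma 3 give (L) with $v_n=r_n$.

*(iii)* Let $d=3$. In a shock model, the value of $R_k^I$ at $(t,\dots,t)$ is

$$D_k^I(t)=t\prod_{i\in I}A_{ik}(t)+\int_t^1\mu_k^I\prod_{i\in I}A_{ik}\,dv.\tag{21}$$

It equals one if $|I|\le1$. Cutting the integral in (20) as in (13) gives, for $u_1\le u_2\le u_3$,

$$R_k(u)=A_{3k}(u_3)\big[D_k^{12}(u_2)-D_k^{12}(u_3)\big]+D_k^{123}(u_3),\tag{22}$$

and similarly for the other orderings.

Take $t^*\in(a,1)$ and a smooth function $\varphi$ with compact support in $(a,1)$ and $\varphi(t^*)=1$. Put $\gamma_1=e^{c\varphi}$, $\gamma_2=e^{-c\varphi}$ and $\gamma_k=1$ for $k>2$. Starting from the functions attached to $\nu^0$, multiply every $A_{ik}$ and $D_k^{123}$ by $\gamma_k$, and keep the $D_k^I$ with $|I|\le2$. From these new functions, define

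$$\mu_k^I=-\Big(D_k^I-t\prod_{i\in I}A_{ik}\Big)'\Big/\prod_{i\in I}A_{ik}.$$

Then $\mu_k^\emptyset=1$. Each $\mu_k^I$ differs from its original value by $O(c)$ uniformly, and only on the support of $\varphi$. For small $c$, inclusion–exclusion therefore defines probabilities $\nu_k$ that satisfy (3) and the assumptions of Lemma 3.

Since $\mu_k^{\{i\}}=(tA_{ik})'/A_{ik}$ and $A_{ik}(1)=1$, the new $A_{ik}$ are those attached to $\nu$. Integrating the definition of $\mu_k^I$ from $t$ to $1$ gives (21), so the same is true of the new $D_k^I$.

By (22), each $R_k(u)$ has been multiplied by $\gamma_k(\max_iu_i)$. As $\prod_k\gamma_k=1$, we get $C_\nu=C_{\nu^0}$, whereas $\omega(\nu)\ge e^c\omega(\nu^0)$. Lemma 3 gives (L) with $v_n=1$. ∎
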